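# A Square-Root Law for Learning from Pairwise Measurements with an Unknown Base Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix of user–item scores can be estimated from exponential family pairwise measurements without knowing the base measure. Existing guarantees contain a curvature constant, and we determine how much of its cost is unavoidable. Consider $d$ users and $d$ items, scores bounded by $\alpha$, responses bounded by $\nu$, and response variance at least $(8\alpha)^{-2}$. Let $\alpha\nu=\kappa\log d$ for a fixed $\kappa>0$, and let the rank and the inverse accuracy tend to infinity more slowly than every power of $d$. We prove that the minimax sample complexity is
$$\big(d\,e^{\alpha\nu/2}+e^{\alpha\nu}\big)\cdot d^{o(1)},$$
whereas it is $d^{1+o(1)}$ when the base measure is known. Up to an arbitrarily small loss in the exponent, the lower bound already holds at a large constant rank and a small constant error, even if each user's scores are needed only up to scale. The upper bound is attained by a trimmed contrastive estimator, which is not computationally efficient.

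## 1 Introduction

Ratings, comparisons and click counts rarely come with a reliable noise model. Chen et al. (2018) address this difficulty by letting a pairwise measurement follow a natural exponential family whose parameter is a difference of two scores and whose base measure is unspecified. Their contrastive estimator cancels the base measure. It estimates a rank-$r$ score matrix with mean squared error of order $rd/n$, up to logarithms, which is also the rate for a known base measure. However, the bound is multiplied by $\beta^{-2}$, where the curvature $\beta$ can be exponentially small in the product $\alpha\nu$ of the score range and the response range. Some such factor is needed even for a known base measure if the responses are nearly deterministic. In this paper, we exclude that case by bounding the variance from below, and we ask what the unknown base measure itself costs.

The answer is governed by rare events. Measurements with different parameters may produce responses in different clusters. The gap between the parameters is then revealed only by *crossovers*, that is, responses that land in the wrong cluster, and these can have probability $q\approx e^{-\alpha\nu}$. One might expect the sample complexity to be $d+1/q$, the cost of learning the matrix plus the cost of seeing a crossover. One might instead expect $d/q$, the cost of seeing a crossover for every user. For $1/q$ between $d^{\Omega(1)}$ and $d^{2-\Omega(1)}$, both guesses are wrong. A group of $\sqrt q\,d$ users with unusual opinions on $\sqrt q\,d$ items produces as many apparent crossovers as the noise does. Such a group adds little to the rank, and its members are hard to locate until $n\approx d/\sqrt q$. We show that this is the true threshold.

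**Related Work:** The contrastive loss goes back to Liang and Qin (2000), and Ning et al. (2017) analyze it in high-dimensional regression. After Chen et al. (2018), it was applied to matrix completion with informative missingness by Li et al. (2024) and A et al. (2025). These analyses also rest on curvature conditions, and their benchmark for optimality is the rate of the standard problem. The lower bounds of Lu and Negahban (2015), Lafond (2015) and Shah et al. (2016) fix the response distribution. To our knowledge, no earlier result gives a polynomial separation between known and unknown base measures in this model, or the exponent of that separation.

Our proofs use several known ideas. Lower bounds by moment matching appear in Lepski et al. (1999) and Cai and Low (2011). Our matching of tree moments adapts the argument of Erdős et al. (1979) that the densities of connected graphs can be varied independently. We control the unmatched terms with the tree partition of Penrose (1967). The upper bound selects among candidates by tests, as in Birgé (2006), and exploits the known design, as in Koltchinskii et al. (2011). Recovery outside a few rows and columns is studied by Kelner et al. (2023), and estimation under corrupted vertices by Acharya et al. (2022). We also use a trace–rank inequality in the manner of Alon (2009).

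**Main Contribution:** We prove two results under bounded responses and a variance lower bound. (i) When $\alpha\nu\ge\kappa\log d$, the variance bound is at most $(8\alpha)^{-2}$, and the rank is a large enough constant, no estimator is consistent from $d^{\max\{1+\kappa/2,\kappa\}-\delta}$ measurements. (ii) For $1\le\alpha\nu\le d/6$, one estimator has risk $(de^{\alpha\nu/2}+e^{\alpha\nu})/n$, up to polynomial factors in the rank, the range-to-noise ratio and $\log(nd)$.

**Organization:** §2 states the model and §3 defines the estimator. The theorems are in §4, the hard instance is in §5, and §6 concludes. The upper and lower bounds are proved in §A and §B.

**Notation:** For a $d\times d$ matrix $Z$, we write $\|Z\|^2=\|Z\|_{\rm F}^2/d^2$. For a signed measure, $\|\cdot\|_1$ is its total variation norm. We set $\varsigma(z)=1/(1+e^{-z})$ and $\psi=\varsigma'$.

## 2 Background

Let $\mathcal C_r(\alpha)$ be the set of $d\times d$ matrices with rank at most $r$, entries in $[-\alpha,\alpha]$, and zero row sums. A triple $x=(j,k,\ell)$ consists of a uniform user $j$ and a uniform ordered pair of distinct items $(k,\ell)$. For a matrix $\Theta$, write $\theta(x)=\Theta_{jk}-\Theta_{j\ell}$. Decorations such as $\theta^*$ and $\theta'$ refer to the correspondingly decorated matrices.

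We observe $n$ independent copies of $(x,y)$. Given $x$, the response $y$ has density
$$p_{\theta^*(x)}(y),\qquad p_\theta(y)=e^{\theta y-b(\theta)},$$
with respect to a base measure $f$, where $\Theta^*\in\mathcal C_r(\alpha)$. We normalize $f$ to be a probability measure.

**Assumption 2.1** (Boundedness and Nondegeneracy). The measure $f$ is supported on $[-\nu,\nu]$, and the response variance satisfies $b''(\theta)\ge\sigma^2$ for all $|\theta|\le2\alpha$.

The minimax risk is
$$R_n=\inf_{\widehat\Theta}\ \sup_{\Theta^*,f}\ \alpha^{-2}\,\mathbb E\|\widehat\Theta-\Theta^*\|^2,$$
where $f$ ranges over Assumption 2.1. We also use two smaller risks. In $R_n^{\rm known}$, the supremum over $f$ is moved outside the infimum. In $R_n^{\rm row}$, the loss is $\min_\Gamma\|\Gamma\widehat\Theta-\Theta^*\|^2$ over diagonal matrices $\Gamma$, so every user's scale is supplied for free.

Replacing $(\Theta^*,y)$ by $(\Theta^*/\alpha,\alpha y)$ shows that the risks depend on $(\alpha,\nu,\sigma)$ only through $\alpha\nu$ and $\alpha\sigma$. We therefore take $\alpha=1$ in all constructions and proofs.

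## 3 Trimmed Contrastive Learning

The estimator first builds a list of candidates and then compares them on virtual examples. Its tuning parameters $B_0,B_1,B_2$ are sufficiently large absolute powers of $2r(\nu/\sigma)\log(nd)$, chosen in this order.

**Candidates:** Let $\mathcal G$ be a smallest $1/n$-net, in the supremum norm on $[-2,2]$, of the mean functions $b'$ allowed by Assumption 2.1. For $1\le M\le d$, let $\mathcal W_M$ consist of the functions $w(x)=Z_{jk}$ and $w(x)=Z_{j\ell}$, where $Z$ has rank at most $2r$, has entries in $[-2,2]$, and is supported on an $M\times M$ submatrix. Write $\|w\|^2=\mathbb E_xw(x)^2=\|Z\|^2$.

With $n_1=\lfloor n/2\rfloor$, call $\Theta\in\mathcal C_r(1)$ *feasible for* $g\in\mathcal G$ if, for all $M$ and all $w\in\mathcal W_M$,
$$\Big|\frac1{n_1}\sum_{i\le n_1}y_iw(x_i)-\mathbb E_x\big[g(\theta(x))w(x)\big]\Big|\le B_0\Big(\|w\|\sqrt{\frac Mn}+\frac Mn\Big).\tag{3.1}$$
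The list contains one feasible matrix for every $g$ that has one.

**Trimmed Comparisons:** Group the remaining data into $\lfloor n/4\rfloor$ disjoint pairs. For each level $\tau=2^{-i}$ with $0\le i\le\log_2n$, set
$$q_\tau=\frac{B_1d^2}{n\tau^2},\qquad p^{\rm far}_\tau=B_2\Big(\frac{q_\tau}d+\frac{e^\nu(1+q_\tau)}{n\tau^2}\Big).\tag{3.2}$$
Candidates $\Theta,\Theta'$ are *$\tau$-far* if $\mathbb P_x(|\theta(x)-\theta'(x)|\ge16\tau)>p^{\rm far}_\tau$.

For a pair $(x,y),(x',y')$, put $D=\theta(x)-\theta(x')$, $D'=\theta'(x)-\theta'(x')$ and $\bar D=(D+D')/2$. Define
$$T=\operatorname{sign}(D-D')\,\mathbb 1\{|D-D'|\ge16\tau\}\,(y-y')\,\varsigma\big(-(y-y')\bar D\big).\tag{3.3}$$
For a set $U$ of users and items, let $S(U)$ be the sum of $T$ over the pairs that involve no member of $U$. We say that $\Theta$ *beats* $\Theta'$ at level $\tau$ if they are $\tau$-far and
$$\max_{|U|\le q_\tau}\ \min_{|U'|\le q_\tau}S(U\cup U')>0.$$
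The estimator $\widehat\Theta$ is any candidate that is beaten at no level, or zero if there is none.

**The Role of Trimming:** The statistic (3.3) is a signed contrastive score, so its conditional law does not involve $f$. Even the best candidate may be badly wrong on a $d/n$ fraction of the entries, which can swamp the crossovers. However, its large errors lie in about $d^2/n$ rows and columns. Searching for these costs about $d^2/n$ in entropy, while the crossovers supply about $ne^{-\nu}$ in information. The two quantities balance at $n=de^{\nu/2}$.

## 4 Main Results

Define $\gamma(\kappa)=\max\{1+\kappa/2,\kappa\}$. We begin with the lower bound.

**Theorem 4.1.** For every $\kappa,\delta>0$ there are $r_0,d_0$ and $c>0$ such that the following holds. If $d\ge d_0$, $r\ge r_0$, $\alpha\nu\ge\kappa\log d$, $\alpha\sigma\le1/8$ and $n\le d^{\gamma(\kappa)-\delta}$, then
$$R_n\ge R_n^{\rm row}\ge c.$$

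*Proof Sketch.* We use two base measures on the same six points, together with two score patterns that differ by a constant. The response laws differ only in their crossover rates. Under each hypothesis, we alter the scores on a small random block of users and items. We tune the two blocks so that the response laws agree exactly on all small trees of measurements. Cycles and large trees then contribute $o(1)$ in total variation. The complete proof is in §5 and §B. $\square$

**Theorem 4.2.** Suppose that $0<\alpha\sigma\le1\le\alpha\nu\le d/6$. For an absolute constant $C$ and $B=\big(2r(\nu/\sigma)\log(nd)\big)^C$, we have
$$R_n\le B\cdot\frac{d\,e^{\alpha\nu/2}+e^{\alpha\nu}}n,\qquad R_n^{\rm known}\le B\cdot\frac dn.$$

*Proof Sketch.* We first show that crossovers carry information at least $e^{-\alpha\nu}/B$ under every admissible base measure. We then show that one candidate is entrywise accurate outside $q_\tau$ rows and columns, and that it beats every candidate far from it. The complete proof is in §A. $\square$

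**Corollary 4.3.** Fix $\kappa>0$, and let $\alpha\nu=\kappa\log d$ and $\alpha\sigma=1/8$. Let $r\to\infty$ and $\eta\to0$ as $d\to\infty$, with $r$ and $1/\eta$ both $d^{o(1)}$. The least $n$ with $R_n\le\eta$ is $d^{\gamma(\kappa)+o(1)}$, and the same holds for $R_n^{\rm row}$. The least $n$ with $R_n^{\rm known}\le\eta$ is $d^{1+o(1)}$.

*Proof.* For $n$ polynomial in $d$, we have $B=d^{o(1)}$. The two theorems then give everything except the lower bound for known $f$. For that bound, take $\Theta^*=\alpha uv^\top$, where $u$ has independent uniform signs and $v$ is a zero-sum sign vector, with one zero entry if $d$ is odd. If $n\le d/2$, half of the users are unobserved, so the risk is at least $1/4$. $\square$

An unknown base measure thus has a polynomial cost for every $\kappa>0$, and the exponent changes form at $\kappa=2$. For example, at $\kappa=1$ the sample complexity rises from $d$ to $d^{3/2}$, although $d^{1+o(1)}$ measurements suffice to see many crossovers. On the same class, the bound of Chen et al. (2018) is informative only for $n\ge d^{1+2\kappa-o(1)}$; see Remark 5.1. Their factor $\beta^{-2}$ can therefore be reduced substantially by changing the estimator, but no estimator removes it.

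## 5 A Hard Instance

The class of base measures grows with $\nu$ and shrinks with $\sigma$, so we may take $\nu=\kappa\log d$ and $\sigma=1/8$. Fix a rational $\varepsilon\in(0,1/100)$ with $(2+9\kappa)\varepsilon<\delta$ and $\kappa(1-8\varepsilon)>4\varepsilon$. Set
$$L=\nu-\tfrac12,\qquad\rho=e^{-(1-8\varepsilon)L/2},\qquad\pi=d^\varepsilon\rho,\qquad A_0=1-2\varepsilon.$$
Then $\pi\to0$. Choose $t_1,t_{-1}\in(1-\varepsilon,1)$ so that $1,t_1,t_{-1}$ are linearly independent over $\mathbb Q$, and put $t_0=0$.

**Base Measures:** The response is $y=L\xi+\zeta/2$, which we identify with $(\xi,\zeta)\in\mathcal Y=\{-1,0,1\}\times\{\pm1\}$. For $A\in[1-3\varepsilon,A_0]$, let $f_A(\xi,\zeta)\propto\exp(-Lt_\xi-A\xi\zeta)$. The response law at parameter $\theta$ is
$$K_\theta(\xi,\zeta)\propto\exp\{L(\xi\theta-t_\xi)+\zeta(\theta/2-A\xi)\}.\tag{5.1}$$
Given $\xi$, the sign $\zeta$ has mean $\tanh(\theta/2-A\xi)$. Hence the variance is at least $1/(4\cosh^22)>1/64$ for $|\theta|\le2$, and Assumption 2.1 holds. Also, for any $z,z'\in\{-1,0,1\}$ and $|\theta|\le2$,
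$$K_\theta(\xi=z)\le4\exp\{L(z\theta-t_z)-L(z'\theta-t_{z'})\}.\tag{5.2}$$

**Ordinary Scores:** Divide the items as evenly as possible into four classes $(s,o)\in\{\pm1\}^2$. The *base level* of a class is $a=As+\varepsilon o$. Consider a comparison of classes $(s,o)$ and $(s',o')$, with base levels $a,a'$. Let $P$ be the law under which $\xi=(s-s')/2$ and $\zeta$ has mean $\tanh(\varepsilon(o-o')/2)$. This is $K_{a-a'}$ conditioned on its most likely cluster, and it does not depend on $A$. By (5.2),
$$\|K_{a-a'}-P\|_1\le C\rho^2.\tag{5.3}$$
Indeed, $|a-a'|\le2\varepsilon$ if $s=s'$, and $s(a-a')\ge2-8\varepsilon$ otherwise.

**Special Scores:** A *type system* consists of finitely many special user types, finitely many special item types each attached to a class, and a rational level in $(-1,1)$ for each pair of a special user type and a special item type.

Give each special type $\omega$ a weight $\mu_\omega>0$. Independently, each user receives each special user type $\omega$ with probability $\pi\mu_\omega$, and each item receives each special type $\omega$ of its class with probability $\pi\mu_\omega$. All other users and items are ordinary.

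The raw score $u_{jk}$ is the level of the two types if both $j$ and $k$ are special. Otherwise it is the base level of $k$. We obtain $\Theta^*$ by centering the rows, which does not change the law of the data. Its rank is at most one plus the number of special user types.

**Remark 5.1.** Take no special types, and evaluate the Hessian of the population contrastive loss at $\Theta^*$ in the direction whose rows are the centered vector of signs $s$. Only pairs of measurements with different most likely clusters contribute. By (5.3) and the upper bound in (A.1) below, the result is at most $C\nu^2\rho^2$. Any $\beta$ satisfying Proposition 4.2 of Chen et al. (2018) is thus at most $d^{-\kappa(1-8\varepsilon)+o(1)}$. Their squared error bound is at least of order $d/(n\beta^2)$, and $\varepsilon$ is arbitrarily small. This gives the exponent $1+2\kappa$ quoted in §4, even if one ignores their upper restriction on $n$. The remark concerns their bound rather than the actual risk of their estimator.

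## 6 Conclusion

For bounded, nondegenerate responses with $\alpha\nu=\kappa\log d$ and slowly growing rank, an unknown base measure changes the exponent of the sample complexity from $1$ to $\max\{1+\kappa/2,\kappa\}$. Three questions remain open. Our rank $r_0$ is not explicit, and we do not determine the exponent at a fixed small rank. The instance behind the exponent $1+\kappa/2$ has very small singular values, so well-conditioned matrices may be easier. Finally, we do not know whether a polynomial-time estimator attains Theorem 4.2.

## A Proof of Theorem 4.2

In this section, $B$ denotes an absolute power of $2r(\nu/\sigma)\log(nd)$. It may change between occurrences and never depends on $B_2$. We assume $n\ge d$, since the theorem is otherwise trivial.

### A.1 The Information in Crossovers

Let $Y_\theta\sim p_\theta$ and $Y_{\theta'}\sim p_{\theta'}$ be independent, and set $W=|Y_\theta-Y_{\theta'}|$. Define
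$$I(\theta,\theta')=\mathbb E\big[W^2\psi(W(\theta-\theta'))\big].$$
Put $v=p_\theta(y)p_{\theta'}(y')$ and $\tilde v=p_\theta(y')p_{\theta'}(y)$. Symmetrization gives $I=\frac12\iint(y-y')^2\,v\tilde v/(v+\tilde v)\,df\,df$. Hence
$$\tfrac12H\le I\le H,\qquad H(\theta,\theta')=\tfrac12\iint(y-y')^2\min(v,\tilde v)\,df\,df.\tag{A.1}$$
For $\theta\ge\theta'$, the quantity $H$ equals $\mathbb E(Y_{\theta'}-Y_\theta)_+^2$.

**Lemma A.1.** There is a sign $s_f$ such that $I(\theta,\theta')\ge e^{-\nu}/B$ whenever $0\le s_f\theta\le2$ and $|\theta'|\le1/\nu$.

*Proof.* After a reflection, assume $b'(0)\ge0$, and take $s_f=1$. We have $p_{\theta'}\ge e^{-2}p_0$, and $Y_\theta$ is stochastically increasing in $\theta$. By (A.1), it therefore suffices to bound $J=\mathbb E(Y_0-Y_2)_+^2$ from below.

Let $\mathbb E_t$ refer to independent $Y,Y'\sim p_t$, so that $\mathbb E_t(Y'-Y)_+^2=b''(t)\ge\sigma^2$. Changing measure in two ways gives
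$$J=e^{b(2)}\,\mathbb E_2\big[(Y'-Y)_+^2e^{-2Y'}\big]\ge\sigma^2e^{b(2)-2\nu},\qquad J=e^{-b(2)}F,$$
where $F=\mathbb E_0[(Y'-Y)_+^2e^{2Y}]$. Thus $J^2\ge\sigma^2e^{-2\nu}F$, and it remains to prove $F\ge1/B$.

Set $l=\log(16\nu^2/\sigma^2)$, $s_i=(1-2^{-i})/4$ and $m_i=b'(s_i)\in[0,\nu]$. Choose $i\ge0$ maximizing $4^{-i}(l+m_i)$. Then
$$l+m_i\ge4^il,\qquad m_{i+1}\le4(l+m_i).$$
Let $t\le1/4$ be the midpoint of $[s_i,s_{i+1}]$, and let $h=2^{-i}/16$ be its half-length. By Chernoff's bound and the convexity of $b$, a draw from $p_t$ leaves $[m_i-l/h,\ m_{i+1}+l/h]$ with probability at most $2e^{-l}$. Pairs with a coordinate outside this interval contribute at most $8\nu^2e^{-l}=\sigma^2/2$ to $\mathbb E_t(Y'-Y)_+^2$. Since $b(t)\ge0$,
$$F=e^{2b(t)}\,\mathbb E_t\big[(Y'-Y)_+^2e^{(2-t)Y-tY'}\big]\ge\frac{\sigma^2}2\exp\Big\{\frac74m_i-\frac14m_{i+1}-\frac{2l}h\Big\}.$$
The exponent is at least $l\,(\frac34\cdot4^i-32\cdot2^i-\frac74)\ge-Cl$. $\square$

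### A.2 A Good Candidate

We first check that the list is short. Suppose that two base measures give the same first $K$ moments of $y/\nu$ up to an error $e^{-K}$, where $K=\lceil C(\nu+\log n)\rceil$. Expand the moment generating functions and their derivatives in Taylor series on $[-2,2]$. Both generating functions are at least $e^{-2\nu}$, so for large $C$ the two mean functions differ by at most $1/n$. Hence
$$\log|\mathcal G|\le C(\nu+\log n)^2\le B.$$

**Lemma A.2.** With probability at least $1-1/n$, the list contains a matrix $\Theta^\circ$ such that $Z=\Theta^\circ-\Theta^*$ has the following properties.

1. $\|Z\|^2\le Bd/n$.
2. For each level $\tau$, there is a set $U_\tau$ of at most $q_\tau$ users and items such that $|Z_{jk}|\le\tau$ whenever $j,k\notin U_\tau$.

*Proof.* Choosing the support and rounding a low-rank factorization gives a $1/n$-net of $\mathcal W_M$, in the supremum norm, of log-cardinality at most $CrM\log(nd)$. Each $yw(x)$ is bounded by $2\nu$ and has variance at most $\nu^2\|w\|^2$. Let $g\in\mathcal G$ be within $1/n$ of $b'$. By Bernstein's inequality and a union bound, $\Theta^*$ is feasible for $g$ with probability at least $1-1/n$. On this event, let $\Theta^\circ$ be the candidate for $g$.

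Subtract the two instances of (3.1), replace $g$ by $b'$, and apply the mean value theorem. For all $w\in\mathcal W_M$, we obtain
$$\big|\mathbb E_x[c(x)(Z_{jk}-Z_{j\ell})w(x)]\big|\le B\Big(\|w\|\sqrt{\frac Mn}+\frac Mn\Big),\tag{A.2}$$
where $\sigma^2\le c(x)\le\nu^2$. The rows of $Z$ sum to zero, so
$$\mathbb E_x(Z_{jk}-Z_{j\ell})^2\ge2\|Z\|^2.\tag{A.3}$$
Using (A.2) with $w=Z_{jk}$ and $w=Z_{j\ell}$ proves the first property.

For the second, put $\tau'=\sigma^2\tau/(4\nu^2\sqrt r)$. Discard the rows of $Z$ whose mean square exceeds $\tau'^2$. There are at most $Bd^2/(n\tau^2)$ of them. In the remaining rows, take a maximal collection of entries of magnitude above $\tau$ that lie in distinct rows and columns. Let $M$ be its size, and suppose $M\ge1$.

Let $Z'$ be the restriction of $Z$ to these $M$ rows and $M$ columns, and let $w(x)=Z'_{jk}$. The matrix $Z'$ has nuclear norm at least $M\tau$ and rank at most $2r$. Therefore
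$$\|w\|\ge\frac{M\tau}{d\sqrt{2r}}.$$
By Cauchy–Schwarz and the bound on the retained rows,
$$\mathbb E_x[c(x)(Z_{jk}-Z_{j\ell})w(x)]\ge\sigma^2\|w\|^2-\nu^2\|w\|\cdot\frac{\sqrt2\,\tau'M}d\ge\frac{\sigma^2}2\|w\|^2.$$
Now (A.2) gives $\|w\|^2\le BM/n$, and hence $M\le Bd^2/(n\tau^2)$. Let $U_\tau$ consist of the discarded rows and these $M$ rows and $M$ columns. Maximality proves the claim. $\square$

When $f$ is known, taking $\mathcal G=\{b'\}$ in Lemma A.2 proves the bound on $R_n^{\rm known}$.

### A.3 Analysis of the Comparisons

Condition on the first $n_1$ measurements and on the event of Lemma A.2. Fix a level $\tau$, a candidate $\Theta'$ that is $\tau$-far from $\Theta^\circ$, and a set $U'$ with $|U'|\le q_\tau$. Consider (3.3) with $\Theta=\Theta^\circ$, and set $T=0$ on pairs that involve $U_\tau\cup U'$.

Given $x,x'$ and the unordered responses, with $W=|y-y'|>0$, the event $y>y'$ has probability $\varsigma(WD^*)$, where $D^*=\theta^*(x)-\theta^*(x')$. Moreover,
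$$(y-y')\,\varsigma(-(y-y')\bar D)=W\big(\mathbb 1\{y>y'\}-\varsigma(W\bar D)\big).$$
On a retained pair with $|D-D'|\ge16\tau$, we have $|D-D^*|\le4\tau$. So $D^*-\bar D$ has the sign of $D-D'$ and magnitude at least $4\tau$. Using $\psi(z+h)\ge\psi(z)e^{-|h|}$ and $W\le2\nu$, the conditional mean $\bar T$ of $T$ satisfies
$$\bar T=W\,|\varsigma(WD^*)-\varsigma(W\bar D)|\ge W\psi(WD^*)(1-e^{-4\tau W})\ge\frac\tau{3\nu}W^2\psi(WD^*).\tag{A.4}$$
The conditional second moment is $W^2\psi(WD^*)+\bar T^2\le5\nu\bar T/\tau$. Since $|T|\le2\nu$, Bernstein's inequality yields
$$\mathbb P\big(S(U_\tau\cup U')\le0\big)\le\exp(-c\,n\tau\,\mathbb ET/\nu).\tag{A.5}$$

We next bound $\mathbb ET$. Among the triples avoiding $U_\tau\cup U'$, let $X$ be those with $|\theta^\circ-\theta'|\ge16\tau$, and let $X'$ be those with $|\theta^*|\le1/\nu$. A triple meets $U_\tau\cup U'$ with probability at most $4q_\tau/d$, so $\mathbb P(X)\ge p^{\rm far}_\tau/2$.

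To bound $\mathbb P(X')$, cut $[-1,1]$ into at most $3\nu$ intervals of length at most $1/\nu$. The scores of two distinct items share an interval with probability at least $1/(3\nu)-1/d\ge1/(6\nu)$. The existence of a $\tau$-far pair implies $p^{\rm far}_\tau<1$, and thus $q_\tau/d<1/B_2$. It follows that $\mathbb P(X')\ge1/(12\nu)$.

Swapping the two items preserves $X$ and $X'$, and it negates every score difference. So at least half of $X$ has $s_f\theta^*(x)\ge0$. For each such $x$, at least half of the $x'\in X'$ satisfy
$$(\theta^\circ-\theta')(x)\cdot(\theta^\circ-\theta')(x')\le0,$$
which implies $|D-D'|\ge16\tau$. By (A.4) and Lemma A.1,
$$\mathbb ET\ge\tau\,p^{\rm far}_\tau e^{-\nu}/B.$$
Hence (A.5) is at most $\exp\{-B_2(1+q_\tau)/B\}$. Take a union bound over the levels, the candidates, and the at most $(2d+1)^{q_\tau}$ sets $U'$. For large $B_2$, with probability at least $1-1/n$, the matrix $\Theta^\circ$ beats at every level $\tau$ each candidate that is $\tau$-far from it.

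The statistic $S$ changes sign when the two candidates are exchanged, so they cannot beat each other at the same level. Thus $\Theta^\circ$ is unbeaten, and $\widehat\Theta$ is not $\tau$-far from $\Theta^\circ$ at any level. Summing over the levels and using (3.2), we get
$$\begin{aligned}\mathbb E_x(\widehat\theta-\theta^\circ)^2&\le\frac C{n^2}+C\sum_\tau\tau^2\min\{1,p^{\rm far}_\tau\}\\&\le BB_2\sum_\tau\Big(\frac{d+e^\nu}n+\min\Big\{\tau^2,\frac{e^\nu d^2}{n^2\tau^2}\Big\}\Big).\end{aligned}$$
The last minimum is at most $de^{\nu/2}/n$. Apply (A.3) to $\widehat\Theta-\Theta^\circ$, and combine with the first property in Lemma A.2. The exceptional events add at most $8/n$ to the risk. This proves Theorem 4.2. $\square$

## B Proof of Theorem 4.1

We use the construction of §5 and put $m=\lceil1/\varepsilon\rceil$. Constants may depend on $\kappa$, $\varepsilon$, the type system, and a compact set containing its weights. They do not depend on $d$.

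### B.1 Decomposing a Measurement

Consider a measurement $(j,k,\ell)$ whose items have classes $(s,o),(s',o')$ and base levels $a,a'$. Write $u=u_{jk}$, $u'=u_{j\ell}$ and $D=K_{a-a'}-P$.

Let $\Pi^1$ be the linear map on signed measures that moves all mass on $\{\xi=s'\}$ to the atom $(0,1)$. Let $\Pi^2$ do the same for $\{\xi=-s\}$. Both maps fix $P$. Define
$$\begin{aligned}\Delta^1(u)&=\Pi^1(K_{u-a'}-P),\\ \Delta^2(u')&=\Pi^2(K_{a-u'}-P-\Pi^1D),\\ \Delta^{12}(u,u')&=K_{u-u'}-P-\Delta^1(u)-\Delta^2(u').\end{aligned}$$
Each of these lies in an associated subspace of $\mathbb R^{\mathcal Y}$, which we call its *space*. All three spaces require total mass zero. The space of $\Delta^1$ also requires vanishing on $\{\xi=s'\}$, and that of $\Delta^2$ requires vanishing on $\{\xi=-s\}$.

Put $h_v=1$ for a special user or item $v$, and $h_v=\rho$ for an ordinary one.

**Lemma B.1.** We have
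$$\|\Delta^1\|_1\le Ch_jh_k,\qquad\|\Delta^2\|_1\le Ch_jh_\ell,\qquad\|\Delta^{12}\|_1\le Ch_jh_kh_\ell.$$
Moreover, $P+\Delta^1$ and $P+\Delta^2$ have norm at most $1+C\rho^2$.

*Proof.* The first two bounds follow from (5.3). The last assertion follows from
$$P+\Delta^1=\Pi^1K_{u-a'},\qquad P+\Delta^2=\Pi^2K_{a-u'}-\Pi^2\Pi^1D.$$
For the third bound, note that $s'(u-a')\le4\varepsilon$ and $-s(a-u')\le4\varepsilon$. By (5.2), both $K_{u-a'}(\xi=s')$ and $K_{a-u'}(\xi=-s)$ are at most $4\rho^2$. Hence
$$\Delta^{12}(u,a')=(I-\Pi^1)K_{u-a'}-\Pi^2(I-\Pi^1)D$$
and
$$\Delta^{12}(a,u')=(I-\Pi^2)(K_{a-u'}-P-\Pi^1D)$$
have norm at most $C\rho^2$. This handles the case where $j$ and exactly one item are special.

The case where all three are special is trivial. In every other case, $u=a$ and $u'=a'$, and $\Delta^{12}=(I-\Pi^2)(I-\Pi^1)D$. This is zero if $s=s'$. If $s=-s'$, its norm is at most $CK_{a-a'}(\xi=s')\le Ce^{-(3-9\varepsilon)L}\le C\rho^3$. $\square$

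### B.2 Matching Small Trees

A *marked tree* is a bipartite tree on users and items, with at least one edge and a class for each item, whose edges are partitioned into *pieces*. A piece is of one of two kinds:

- a single edge, marked with a position in $\{1,2\}$ and the class of the item it is compared with;
- an ordered pair of edges sharing a user.

A single edge carries $\Delta^1$ or $\Delta^2$ according to its position, and a pair carries $\Delta^{12}$. For a marked tree $T$ with $|T|$ vertices, define
$$w(T)=\mathbb E\bigotimes_{\text{pieces of }T}\Delta,$$
where the expectation is over the types of the vertices. This tensor lies in the product of the spaces of the pieces, and it is invariant under the automorphisms of $T$.

Let $\mathcal L$ be the direct sum of these spaces of invariant tensors, over the isomorphism classes with $|T|\le m$. Set
$$\Phi_{d,A}(\mu)=\big(\pi^{-|T|}w(T)\big)_T\in\mathcal L.$$

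As $(d,A)\to(\infty,A_0)$, the law $K_\theta$ converges, locally uniformly away from the thresholds $-t_{-1}$ and $t_1$, to a law $K^\infty_\theta$. Under this law, $\xi$ equals $-1$, $0$ or $1$ on the three successive intervals, and $\zeta$ has mean $\tanh(\theta/2-A_0\xi)$. At $A=A_0$, all levels are rational, so their differences avoid the thresholds. The pieces therefore converge to
$$\Delta^1_\infty=K^\infty_{u-a'}-P,\qquad\Delta^2_\infty=K^\infty_{a-u'}-P,\qquad\Delta^{12}_\infty=K^\infty_{u-u'}-K^\infty_{u-a'}-K^\infty_{a-u'}+P.$$
Each limit vanishes when one of its arguments is at its base level.

By Lemma B.1, type assignments with an ordinary vertex contribute $O(\rho/\pi)=O(d^{-\varepsilon})$ to $\Phi_{d,A}$. Consequently $\Phi_{d,A}\to\Phi$ uniformly on compact sets of weights, where
$$\Phi_T(\mu)=\sum_{(\omega_v)}\ \prod_{v\in T}\mu_{\omega_v}\bigotimes_{\text{pieces}}\Delta_\infty$$
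and the sum is over assignments of special types that respect roles and classes.

**Lemma B.2.** The vectors $\Phi(\mu)$, over all type systems and positive weights, span $\mathcal L$.

*Proof.* For $c\in\mathbb R^{\mathcal Y}$, write $c(\xi,\zeta)=c_\xi+c'_\xi\zeta$. On each of the three intervals, $\langle c,K^\infty_\theta\rangle$ equals the analytic function $c_\xi+c'_\xi\tanh(\theta/2-A_0\xi)$. A constant and two distinct translates of $\tanh$ are linearly independent. So the branches on the two sides of a threshold are the same analytic function only if $c$ is constant on the four corresponding atoms. If the branches differ, we say that the function *breaks* there.

A linear relation that holds on the rationals extends by continuity away from the thresholds. It therefore cannot contain exactly one term that breaks at a given point. This gives two facts, in which all variables range over $\mathbb Q\cap(-1,1)$.

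(i) *Consider one edge with level $u$ and its eight possible single marks. If $\sum_{\rm marks}\langle c_{\rm mark},\Delta_\infty(u)\rangle=0$ for all $u$, with each coefficient in its space, then all coefficients are zero.*

Each term meets exactly one threshold as $u$ ranges over $(-1,1)$. The eight locations are $\pm(t_1-A_0)\pm\varepsilon$ and $\pm(t_{-1}-A_0)\pm\varepsilon$, and they are distinct. Thus no term breaks. Each coefficient is then constant on the four atoms allowed by its space, and it has sum zero.

(ii) *Consider two edges with levels $u,u'$ and their two orderings as a pair. If $c,\tilde c$ have sum zero and $\langle c,\Delta^{12}_\infty(u,u')\rangle+\langle\tilde c,\Delta^{12}_\infty(u',u)\rangle$ is a finite sum of products $\varphi(u)\tilde\varphi(u')$, then $c=\tilde c=0$.*

Let $G(\theta)=\langle c,K^\infty_\theta\rangle+\langle\tilde c,K^\infty_{-\theta}\rangle$. Then $G(u-u')$ is also a finite sum of products. If $(c,\tilde c)\ne0$, then $G$ breaks at one of the four distinct points $\pm t_1,\pm t_{-1}$. For different rational $u'$, the translates of these four points are disjoint. So the functions $G(\cdot-u')$, for rational $u'$ near zero, are linearly independent. This contradicts the finite sum representation.

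Now suppose that $c\in\mathcal L$ is orthogonal to every $\Phi(\mu)$. Fix a bipartite tree $G_0$ with item classes and between $2$ and $m$ vertices. Use its vertices as special types. Put a free rational level $u_e$ on each edge $e$, and base levels on the non-edges.

The polynomial $\langle c,\Phi(\mu)\rangle$ vanishes identically. Its coefficient of $\prod_{v\in G_0}\mu_v$ is a sum over bijections from marked trees to $G_0$. A bijection contributes only if it sends edges to edges, and it is then an isomorphism of the underlying trees. Therefore
$$\sum_S|\operatorname{Aut}S|\,\Big\langle c_S,\bigotimes_{\text{pieces of }S}\Delta_\infty\Big\rangle=0\quad\text{for all }(u_e),\tag{B.1}$$
where $S$ ranges over the markings of $G_0$.

We show that any relation of this form, over the markings of any subset of the edges, has only zero tensors as coefficients. We use induction on the number of edges; the empty case is trivial.

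Fix an edge $e$, and let $e'$ be another edge at the same user. Freeze all levels except $u_e$ and $u_{e'}$. The terms in which $e$ and $e'$ lie in different pieces form a finite sum of products. By (ii), the coefficient vectors of the two orderings of the piece $\{e,e'\}$ vanish, for all values of the frozen levels. Each coordinate of these vectors gives a relation of the same form on fewer edges. By induction, all tensors whose marking pairs $e$ with $e'$ are zero.

Only markings in which $e$ is single remain. Fact (i) and induction show that their tensors are zero too. Applying this to (B.1) for every $G_0$ gives $c=0$. $\square$

**Lemma B.3.** There are a type system, a compact set of positive weights, and a number $A_1\in[1-3\varepsilon,A_0)$ with the following property. For all large $d$, there are weights $\mu^0,\mu^1$ in that set such that $\Phi_{d,A_0}(\mu^0)=\Phi_{d,A_1}(\mu^1)$.

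*Proof.* Since $\Phi(\mu)=\int_0^1\nabla\Phi(t\mu)\mu\,dt$, Lemma B.2 shows that the ranges of the derivatives $\nabla\Phi$, at positive weights, span $\mathcal L$. Choose finitely many type systems and weights whose ranges already span. Take their disjoint union, with base levels between types from different systems. Trees are connected, so $\Phi$ is additive under this union. We obtain one type system and positive weights $\mu^*$ at which $\nabla\Phi$ is surjective.

By the implicit function theorem, $\Phi$ has a continuous right inverse $\Psi$, with positive values, on a closed ball $\mathcal B\subset\mathcal L$ centered at $z^*=\Phi(\mu^*)$. Fix $A_1<A_0$ close enough to $A_0$. For large $d$ and $A\in\{A_0,A_1\}$, uniform convergence shows that
$$z\mapsto z^*+z-\Phi_{d,A}(\Psi(z))$$
maps $\mathcal B$ continuously into itself. By Brouwer's theorem, it has a fixed point $z$. Then $\Phi_{d,A}(\Psi(z))=z^*$. $\square$

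### B.3 Bounding the Total Variation

For $i=0,1$, let $Q_i$ be the law of the responses given the triples, when the base measure is $f_{A_i}$ and the types are drawn with the weights $\mu^i$ of Lemma B.3.

**Lemma B.4.** If $n=\lfloor d^{1-2\varepsilon}/\rho\rfloor$, then $\mathbb E\|Q_0-Q_1\|_1\to0$.

*Proof.* Put $\lambda=n/d$. Then $\lambda\pi\le d^{-\varepsilon}$, and $\lambda$ is at least a positive power of $d$. Form a bipartite multigraph $H$ by giving each measurement $(j,k,\ell)$ the two edges $jk$ and $j\ell$. By Chernoff's bound, all degrees are at most $4\lambda$ with probability tending to one. We work on this event. Since $\lambda\rho^2\to0$, we may assume that $(1+C\rho^2)^{4\lambda}\le2$.

*Step 1: Expansion.* For an edge set $F$, let $\mathsf t(F)$ be the tensor product, over the measurements, of $P$, $\Delta^1$, $\Delta^2$ or $\Delta^{12}$. The choice depends on whether $F$ contains neither edge of the measurement, only the first, only the second, or both. Given the types, the response law is $\sum_F\mathsf t(F)$.

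For a vertex set $V$ with $|V|\ge2$, let $W_i(V)$ be the sum of $\mathbb E\,\mathsf t(F)$ under hypothesis $i$ over the connected edge sets $F$ with vertex set $V$. Here we keep only the coordinates of measurements whose user is in $V$. Types are independent, so
$$Q_i=\sum_{\mathcal V}\ \bigotimes_{V\in\mathcal V}W_i(V)\otimes\bigotimes_{\text{other measurements}}P,$$
where $\mathcal V$ ranges over families of disjoint vertex sets.

In the formula for $Q_0$, substitute $W_0=W_1+(W_0-W_1)$. Fix the family of sets that receive $W_0-W_1$, and let $S$ be their union. The remaining factors add up to the hypothesis-$1$ sum of $\mathbb E\,\mathsf t(F)$ over all $F$ avoiding $S$, on the measurements whose user is outside $S$. Given the types, this sum is a tensor product. Its factors are probability measures, except for at most $4\lambda|S|$ factors of norm at most $1+C\rho^2$. Its norm is therefore at most $2^{|S|}$. The empty family contributes exactly $Q_1$, so
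$$\|Q_0-Q_1\|_1\le\exp\Big\{\sum_V2^{|V|}\|W_0(V)-W_1(V)\|_1\Big\}-1.\tag{B.2}$$

*Step 2: A tree bound.* We claim that
$$\|W_i(V)\|_1\le(C\pi)^{|V|}\cdot\#\{\text{spanning trees of }H[V]\}.\tag{B.3}$$
Order the edges. Map each connected $F$ to the spanning tree obtained by scanning $F$ and keeping the edges that create no cycle. The preimage of a tree $T$ is $\{F:T\subseteq F\subseteq T\cup R_T\}$, where $R_T$ contains the other edges of $H[V]$ whose endpoints are joined by earlier edges of $T$.

Given the types, the sum of $\mathsf t(F)$ over this preimage factors over the measurements. A measurement with no edge in $T$ contributes $P$, $P+\Delta^1$, $P+\Delta^2$ or $K_{u-u'}$. These factors have total norm at most $2^{|V|}$. By Lemma B.1, a measurement with an edge in $T$ contributes norm at most $C\prod h_v$, where the product is over the endpoints of its edges in $T$.

Since $T$ spans $V$ and $h_v\le1$, the whole product has norm at most $C^{|V|}\prod_{v\in V}h_v$. Taking expectations and using $\mathbb Eh_v\le C\pi$ proves (B.3).

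*Step 3: Summation.* We split the sum in (B.2) into three cases. Sets with $H[V]$ disconnected contribute nothing.

If $|V|\le m$ and $H[V]$ is a tree, then $W_i(V)$ is the tensor $w(T)$ of a marked tree, multiplied by copies of $P$. By Lemma B.3, $W_0(V)=W_1(V)$.

For $|V|=v>m$, note that $H$ has at most $2d(16\lambda)^v$ subtrees with $v$ vertices, as one sees by encoding a depth-first traversal. By (B.3), these sets contribute at most
$$2d\sum_{v>m}(C\lambda\pi)^v=O\big(d^{1-\varepsilon(m+1)}\big)=o(1).$$

Finally, suppose that $|V|=v\le m$ and that $H[V]$ is connected but is not a tree. Each of its spanning trees can be extended by one more edge, possibly a parallel one. The expected number of measurements supplying one prescribed edge is $O(n/d^2)$. For two prescribed edges, it is $O(n/d^3)=O((n/d^2)^2)$, because $n\ge d$. So the expected number of spanning trees with one additional edge, over all such $V$ of size $v$, is $O(d^v(n/d^2)^v)=O(\lambda^v)$. By (B.3), the expected contribution of this case is $O(\sum_{v=2}^m(\lambda\pi)^v)=o(1)$.

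Thus (B.2) tends to zero in probability. Since $\|Q_0-Q_1\|_1\le2$, the lemma follows. $\square$

### B.4 Reduction to Testing

Let $\bar\Theta_i$ be the matrix whose rows all equal the vector of base levels for $A=A_i$. By Markov's inequality, at most $\sqrt\pi\,d$ items are special with probability tending to one. On this event, the row means of the raw scores are $o(1)$. The finitely many levels lie strictly inside $(-1,1)$. Hence $\Theta^*\in\mathcal C_{r_0}(1)$ for a constant $r_0$, and $\|\Theta^*-\bar\Theta_i\|=o(1)$ under hypothesis $i$.

Under the normalized inner product on $\mathbb R^d$, the vectors $(s_k)$ and $(o_k)$ are asymptotically orthonormal. The Gram matrix of the two base vectors thus has determinant tending to $\varepsilon^2(A_0-A_1)^2$ and trace eventually at most $2$. For large $d$, its smallest eigenvalue is at least
$$2c_1:=\varepsilon^2(A_0-A_1)^2/3.$$
The squared distances of the two base vectors from any line through the origin sum to at least this eigenvalue. Applying this to each row of an arbitrary $\widehat\Theta$ gives
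$$\min_\Gamma\|\Gamma\widehat\Theta-\bar\Theta_0\|^2+\min_\Gamma\|\Gamma\widehat\Theta-\bar\Theta_1\|^2\ge2c_1.\tag{B.4}$$

Integrate (B.4) against the minimum of the two laws of the data. By Lemma B.4, the average of the two expected losses is at least $c_1-o(1)$. These losses are bounded, and their square roots are $1$-Lipschitz in the target. We may therefore replace $\bar\Theta_i$ by $\Theta^*$ and discard the exceptional event at a cost of $o(1)$. This gives $R_n^{\rm row}\ge c_1/2$ for large $d$ at the sample size of Lemma B.4. That sample size exceeds $d^{1+\kappa/2-\delta}$, and the risk is nonincreasing in $n$.

It remains to treat $n\le d^{\kappa-\delta}$. Use the same $A_0$ and $A_1$ with no special types. By (5.3), the two laws of the data are within $Cn\rho^2=o(1)$ in total variation. Then (B.4) again gives $R_n^{\rm row}\ge c_1/2$. This proves Theorem 4.1. $\square$
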